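# A Short Proof of Local Convergence for Nonlinear Orthogonal Distance Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal distance regression (ODR) fits a model to data with errors in all of the variables, using a weight $\sigma$ to balance the two kinds of error. Boggs, Byrd and Schnabel showed that, under full rank, Lipschitz and small residual assumptions, the Gauss-Newton method for this problem converges locally, with constants in which $\sigma$ does not appear. This paper gives a shorter proof, in which one vector inequality replaces their four matrix lemmas. We obtain their constants whenever the residual is nonzero or the Taylor estimate used in their proof holds asymptotically, as it does for every twice differentiable model. In the remaining case we show that the theorem as printed can fail, and that it holds with the quadratic constant multiplied by 3, a factor that is best possible.

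## 1. Introduction

When a model $y=f(x;\beta)$ is fitted to data $(x_i,y_i)$, $i=1,\dots,n$, in which the $x_i$ are also inexact, it is natural to estimate a correction $\delta_i$ to each $x_i$ along with the parameters $\beta$. Let $\eta=(\beta,\delta)\in\mathbb R^p\times\mathbb R^q$ and $R(\eta)_i=f(x_i+\delta_i;\beta)-y_i$. The orthogonal distance regression problem with weight $\sigma>0$ is

$$
\min_\eta\ \|G(\eta)\|^2,\qquad G(\eta)=\begin{pmatrix}R(\eta)\\ \sigma\delta\end{pmatrix}. \tag{ODR}
$$

Throughout, $\|\cdot\|$ is the $\ell_2$ vector or matrix norm. The particular form of $R$ will play no part.

Since (ODR) is often solved for a wide range of weights, one wants convergence bounds that do not deteriorate as $\sigma\to0$ or $\sigma\to\infty$. Such bounds are the main theoretical result of Boggs, Byrd and Schnabel [BogBS85, Theorem 3.5]. (A journal version is [BogBS87]; our references and remarks concern the report.) Their proof treats the linear term of the error by inverting the normal matrix in block form and applying two auxiliary matrix inequalities. It treats the quadratic term separately, by a change of variables and the pseudoinverse of a projected matrix. Here both terms are bounded by a single inequality, (3.2), and none of these computations is needed.

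Section 2 derives the equation for the error after one step. Section 3 proves the theorem, and a corollary giving one radius of convergence for all $\sigma$ when the hypotheses hold uniformly.

One point in the original statement needs care. It assumes a Lipschitz condition only at the solution, but its proof uses a Taylor estimate, (3.17) of [BogBS85], which this condition does not imply. The stated conclusion is nevertheless true when the residual is nonzero, and for all the smooth models that the report has in view. Section 4 shows that otherwise the quadratic constant may have to be tripled.

The literature contains many local analyses of the Gauss-Newton method, for example [DenS83, Section 10.2], [FerGO11] and [SalV11]. Applied to (ODR), they give constants in terms of $G'$, which involves $\sigma$. Weight-independent bounds on general scaled pseudoinverses appear in [Ste89] and [OLe90]. We know of no proof of the ODR theorem other than that of its authors. From their proof we keep the classical splitting of the error and the observation (3.5). The other ingredients are familiar in Tikhonov regularization. Inequality (3.2) is an explicit form of the completeness condition (see, e.g., [FilBGB24]), obtained from the decomposition that underlies the weighted pseudoinverse [Eld82]. Comparing a penalized minimizer with an exact solution is also a standard device [EngHN96]. Our contribution is to use them to shorten the ODR analysis. No result of these papers is assumed.

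## 2. The Gauss-Newton Step

Let $R$ be a continuously differentiable map from an open convex set $D\subset\mathbb R^{p+q}$ to $\mathbb R^n$. Write $A=R'(\eta)=(J\ \ V)$, where $J$ and $V$ are the derivatives with respect to $\beta$ and $\delta$. We omit the argument $\eta$, and a subscript $*$ denotes evaluation at $\eta_*$. For $z=(s,t)\in\mathbb R^p\times\mathbb R^q$, the normal matrix $N=G'^TG'$ satisfies

$$
Nz=A^TAz+\sigma^2(0,t),\qquad z^TNz=\|Az\|^2+\sigma^2\|t\|^2 .
$$

When $N$ is nonsingular, the Gauss-Newton iterate $\eta_+$ that follows $\eta$ is defined by

$$
N(\eta_+-\eta)=-A^TR-\sigma^2(0,\delta).
$$

Let $\eta_*\in D$ be a stationary point of (ODR), that is,

$$
A_*^TR_*+\sigma^2(0,\delta_*)=0, \tag{2.1}
$$

and put $e=\eta-\eta_*$, $e_+=\eta_+-\eta_*$. Adding $Ne$ to both sides of the equation for the step gives $Ne_+=A^T(Ae-R)-\sigma^2(0,\delta_*)$. By (2.1), this is

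$$
Ne_+=(A_*-A)^TR_*+A^Tu,\qquad u=R_*-R+Ae. \tag{2.2}
$$

The Lipschitz condition of [BogBS85] is that, for some $\gamma\ge0$,

$$
\|R'(\eta)-R'(\eta_*)\|\le\gamma\|\eta-\eta_*\|\quad\text{for all }\eta\in D. \tag{2.3}
$$

The Taylor remainder is $u=\int_0^1[R'(\eta)-R'(\eta_*+\tau e)]e\,d\tau$. By (2.3) the integrand has norm at most $\gamma(1+\tau)\|e\|^2$, so (as in [SalV11, Proposition 1])

$$
\|u\|\le(3\gamma/2)\|e\|^2. \tag{2.4}
$$

The proof in [BogBS85] uses this estimate with $\gamma/2$ in place of $3\gamma/2$. We shall refer to the weaker, asymptotic form of that estimate,

$$
\|u\|\le(\gamma/2+o(1))\|e\|^2\quad\text{as }e\to0. \tag{2.5}
$$

It holds if $R'$ is $\gamma$-Lipschitz near $\eta_*$, since the integrand then has norm at most $\gamma(1-\tau)\|e\|^2$. It also holds if $R'$ has a derivative $H$ at $\eta_*$, since then $u=\frac12H(e)e+o(\|e\|^2)$, and (2.3) forces $\|H(e)\|\le\gamma\|e\|$.

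## 3. Local Convergence Analysis

For $J$ of full column rank and $V$ of full row rank, let $J^+=(J^TJ)^{-1}J^T$ and $V^+=V^T(VV^T)^{-1}$, so that $J^+J=I$ and $VV^+=I$. Define

$$
j=\|J^+\|,\qquad v=\|V^+\|,\qquad \kappa=\left(1+j^2\|V\|^2\right)^{1/2}.
$$

Note that $j^2=\|(J^TJ)^{-1}\|$. The following lemma bounds the two matrices that arise when (2.2) is solved for $e_+$.

**Lemma 3.1.** Let $J$ have full column rank and $V$ full row rank. Then $N$ is positive definite, and

$$
\|N^{-1}\|\le j^2+\kappa^2/\sigma^2,\qquad \|N^{-1}A^T\|\le j+\kappa v. \tag{3.1}
$$

**Proof.** Every $z=(s,t)$ can be written as $z=(J^+Az,\,0)+(-J^+Vt,\,t)$. Hence

$$
\|z\|\le j\|Az\|+\kappa\|t\|. \tag{3.2}
$$

By the Cauchy-Schwarz inequality, $\|z\|^2\le(j^2+\kappa^2/\sigma^2)\,z^TNz$. This proves positive definiteness and the first bound.

Now let $u\in\mathbb R^n$ and $z=(s,t)=N^{-1}A^Tu$. Then $\|Az\|^2\le z^TNz=u^TAz$, so $\|Az\|\le\|u\|$. Moreover, $z$ minimizes $\|Az-u\|^2+\sigma^2\|t\|^2$, and the value of this function at $(0,V^+u)$ is $\sigma^2\|V^+u\|^2$. Thus $\|t\|\le v\|u\|$, and (3.2) gives the second bound. ∎

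The constants in the next theorem are those of [BogBS85, Theorem 3.5], where the rank assumptions are implicit in the notation.

**Theorem 3.2.** Let $R$ be continuously differentiable on the open convex set $D$, let $\sigma>0$, and let $\eta_*\in D$ satisfy (2.1) and (2.3). Let $J_*$ have full column rank and $V_*$ full row rank. Define

$$
\begin{aligned}
c_1&=\gamma\left[j_*^2\|R_*\|+(1+j_*^2\|V_*\|^2)\,v_*\|\delta_*\|\right],\\
c_2&=(\gamma/2)\left[v_*+j_*(1+\|V_*\|v_*)\right].
\end{aligned}
$$

Let $\theta=1$ if $R_*\ne0$ or if (2.5) holds, and let $\theta=3$ otherwise. If $c_1<1$, then for every $c>1$ with $cc_1<1$ there is an $\epsilon>0$ such that the Gauss-Newton sequence from any $\eta_0$ with $\|\eta_0-\eta_*\|\le\epsilon$ is well defined, converges to $\eta_*$, and satisfies

$$
\|\eta_{k+1}-\eta_*\|\le c\left(c_1+\theta c_2\|\eta_k-\eta_*\|\right)\|\eta_k-\eta_*\|. \tag{3.3}
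$$

**Proof.** Let $\lambda=c^{1/3}$. By continuity, choose $\epsilon>0$ so that $c(c_1+3c_2\epsilon)<1$, the ball $\|e\|\le\epsilon$ lies in $D$, and on this ball $J$ and $V$ keep their ranks, with

$$
j\le\lambda j_*,\qquad v\le\lambda v_*,\qquad \kappa\le\lambda\kappa_*. \tag{3.4}
$$

The second block of (2.1) is $V_*^TR_*=-\sigma^2\delta_*$. Multiplying by $(V_*^+)^T$ gives

$$
\|R_*\|/\sigma^2\le v_*\|\delta_*\|. \tag{3.5}
$$

Put $B=j_*+\kappa_*v_*$. Since $\kappa_*\le1+j_*\|V_*\|$, we have $\gamma B/2\le c_2$. From (2.2), (2.3) and Lemma 3.1, followed by (3.4) and (3.5),

$$
\begin{aligned}
\|e_+\|&\le\gamma\,(j^2+\kappa^2/\sigma^2)\|R_*\|\,\|e\|+(j+\kappa v)\|u\|\\
&\le\lambda^2\left[c_1\|e\|+B\|u\|\right].
\end{aligned} \tag{3.6}
$$

By (2.4), $B\|u\|\le3c_2\|e\|^2$. This gives (3.3) for a step from any point of the ball if $\theta=3$ or $\gamma=0$.

Suppose $\theta=1$ and $\gamma>0$. If (2.5) holds, decrease $\epsilon$ so that $B\|u\|\le\lambda c_2\|e\|^2$. If $R_*\neq0$, then $c_1>0$, and we decrease $\epsilon$ so that $3c_2\epsilon\le(\lambda-1)c_1$. In either case the bracket in (3.6) is at most $\lambda(c_1+c_2\|e\|)\|e\|$, which again gives (3.3).

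Each step therefore multiplies the norm of the error by at most $c(c_1+3c_2\epsilon)<1$. So the iterates remain in the ball and converge to $\eta_*$. ∎

The conditions (3.4) concern only $J$ and $V$, and not $N$. This makes it easy to choose a single radius for all weights, as is asserted in [BogBS85, Corollary 3.6].

**Corollary 3.3.** Let $R$ be continuously differentiable on $D$, and for each $\sigma>0$ let $\eta_*(\sigma)$ be a global solution of (ODR) in $D$. Let $R_{OLS}$ be the residual at a minimizer in $D$ of $\|R\|$ subject to $\delta=0$. Let $\delta_{ILS}$ be the value of $\delta$ at a minimizer in $D$ of $\|\delta\|$ subject to $R=0$. Assume there are constants $\rho>0$, $\gamma$, $\hat\jmath$, $\hat v$, $\hat V$ such that, for every $\sigma$:

1. the closed ball of radius $\rho$ about $\eta_*(\sigma)$ lies in $D$, and the inequality in (2.3) holds on it;
2. $J_*$ and $V_*$ have full column and row rank respectively, with $j_*\le\hat\jmath$, $v_*\le\hat v$ and $\|V_*\|\le\hat V$.

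Define

$$
\begin{aligned}
\hat c_1&=\gamma\left[\hat\jmath^2\|R_{OLS}\|+(1+\hat\jmath^2\hat V^2)\,\hat v\,\|\delta_{ILS}\|\right],\\
\hat c_2&=(\gamma/2)\left[\hat v+\hat\jmath\,(1+\hat V\hat v)\right].
\end{aligned}
$$

Let $\theta=1$ if $R_{OLS}\ne0$ or if (2.5) holds uniformly in $\sigma$, and let $\theta=3$ otherwise. If $c>1$ and $c\hat c_1<1$, then the conclusion of Theorem 3.2 holds with the constants $\hat c_1,\hat c_2$ and with one $\epsilon$ for all $\sigma>0$.

(We read the factor $\hat V\delta_{ILS}$ in the report's $\hat c_1$ as $\hat v\|\delta_{ILS}\|$, which is what substitution into $c_1$ gives.)

**Proof.** By minimality, (2.1) holds and

$$
\|R_*\|^2+\sigma^2\|\delta_*\|^2\le\min\left\{\|R_{OLS}\|^2,\ \sigma^2\|\delta_{ILS}\|^2\right\}.
$$

Thus $\|R_*\|\le\|R_{OLS}\|$ and $\|\delta_*\|\le\|\delta_{ILS}\|$.

For $\|e\|\le\epsilon\le\rho$, the singular values of $J$ and $V$ differ from those of $J_*$ and $V_*$ by at most $\gamma\epsilon$. Hence, for some $\epsilon$ independent of $\sigma$, the ranks are preserved and $j$, $v$, $\|V\|$ are at most $\lambda^{1/2}$ times $\hat\jmath$, $\hat v$, $\hat V$ respectively, where $\lambda=c^{1/3}$. This gives (3.4) with $\hat\jmath$, $\hat v$, $(1+\hat\jmath^2\hat V^2)^{1/2}$ in place of $j_*$, $v_*$, $\kappa_*$.

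The rest of the proof of Theorem 3.2 applies with these upper bounds. Its other restrictions on $\epsilon$ involve only $c$, $\hat c_1$, $\hat c_2$ and, when it is used, the uniform form of (2.5). ∎

## 4. An Example

This section is not needed for the proofs above. It shows that the case $\theta=3$ in Theorem 3.2 cannot be removed or improved.

Let $g$ be continuous with period 1 and mean value $\mu$, with $|g|\le1$ and $g(0)=1$. For $M>0$ define

$$
\phi(x)=x+\int_0^x\tau\,g(1/\tau)\,d\tau,\qquad
R(\beta,\delta_1,\delta_2)=\begin{pmatrix}M\beta+\delta_1\\ \phi(\delta_2)\end{pmatrix}.
$$

Then $\phi$ is continuously differentiable and $|\phi'(x)-1|\le|x|$. The hypotheses of Theorem 3.2 hold at $\eta_*=0$ with $\gamma=1$, $J_*=(M,0)^T$ and $V_*=I$. The constants are $c_1=0$ and $c_2=\frac12+\frac1M$.

The Gauss-Newton step takes $(0,0,x)$ to $(0,0,x_+)$, where

$$
x_+=\frac{\phi'(x)\,[x\phi'(x)-\phi(x)]}{\phi'(x)^2+\sigma^2}.
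$$

Since $g-\mu$ has a bounded primitive, integration by parts gives, as $x\downarrow0$,

$$
\phi(x)-x=\int_{1/x}^\infty g(y)\,y^{-3}\,dy=\frac\mu2x^2+O(x^3).
$$

At $x=1/m$, with $m$ a positive integer, we have $\phi'(x)=1+x$. Along this sequence, therefore,

$$
\frac{x_+}{c_2x^2}\ \longrightarrow\ \frac{2-\mu}{(1+\sigma^2)(1+2/M)} .
$$

For $g(y)=\cos2\pi y$, $\sigma=1/2$ and $M=10$, the limit is $4/3$. So (3.3) with $\theta=1$ and $1<c<4/3$ fails at starting points arbitrarily close to $\eta_*$. Taking $\mu$ near $-1$, $\sigma$ small and $M$ large brings the limit arbitrarily close to 3. Thus no factor smaller than 3 is valid under (2.3) alone.
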